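\documentclass[11pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{\bf An order barrier for convex conforming discretizations of a distributed optimal control problem governed by an elliptic variational inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Olgu\'in and Tarzia (Int. J. Differ. Equ., 2015) discretized a distributed control problem for an obstacle problem with linear finite elements. They asked whether the discrete state is a pointwise convex function of the control, which would make the discrete cost convex. We determine how accurate a conforming Galerkin scheme with this property can be. A scheme is any family of closed convex sets of dimension $O(h^{-n})$. It has order $r$ if it approximates the admissible $H^r$ functions with errors $h^r$ in $L^2$ and $h^{r-1}$ in $H^1$. For conforming schemes on any Lipschitz domain and for small $h$, we prove that the state is not convex if $r\ge5/2$, and that the cost is not convex if $r>5/2$. The value $5/2$ is sharp: on a cube of any dimension with Dirichlet conditions, we construct a conforming scheme with convex state and cost which has every order $r<5/2$. The negative result also holds for a class of nonconforming methods on quasi-uniform meshes, including quadratic triangles with constraints at the midpoints.
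\end{abstract}

\section{Introduction}

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain. Its boundary is divided into a part $\Gamma_1$ of positive measure and the remainder $\Gamma_2$. Given a constant $b>0$, a flux $q\in Q$ and a source $g\in H$, the obstacle problem $(S)$ asks for $u_g\in K$ with
\begin{equation}\label{S}
a(u_g,v-u_g)\ge (g,v-u_g)_H-(q,v-u_g)_Q\qquad\forall v\in K,
\end{equation}
where
$$V=H^1(\Omega),\qquad V_0=\{v\in V: v|_{\Gamma_1}=0\},\qquad K=\{v\in b+V_0: v\ge0\},$$
$$H=L^2(\Omega),\qquad Q=L^2(\Gamma_2),\qquad a(u,v)=\int_\Omega\nabla u\cdot\nabla v\,dx .$$
We write $\|\cdot\|_r$ for the norm of $H^r(\Omega)$ and $|v|_a=a(v,v)^{1/2}$, which is an equivalent norm on $V_0$. The following control problem was studied in \cite{BT}.

\medskip
\noindent Problem $(P)$: For a given $M>0$, minimize over $g\in H$ the cost
$$J(g)=\tfrac12\|u_g\|_H^2+\tfrac M2\|g\|_H^2 .$$

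We call \emph{scheme} a family of nonempty closed convex sets $K_h\subset b+V_0$ of dimension at most $c_0h^{-n}$, where $h$ runs through a sequence tending to zero. The scheme is \emph{conforming} if $K_h\subset K$. It has \emph{order} $r>1$ if for each $v\in K\cap H^r(\Omega)$ there is $\Pi_hv\in K_h$ with
\begin{equation}\label{order}
\|v-\Pi_hv\|_H+h\|v-\Pi_hv\|_V\le c_0h^r\|v\|_r .
\end{equation}
No mesh is assumed, and $\Pi_h$ need not be linear. Replacing $K$ by $K_h$ in (\ref{S}) defines the discrete state $u_{hg}$, and with it the discrete cost $J_h$ and the problem $(P_h)$. For $g_1,g_2\in H$ and $\mu\in[0,1]$ we put
$$g_3=\mu g_1+(1-\mu)g_2,\qquad u_{h3}=\mu u_{hg_1}+(1-\mu)u_{hg_2},\qquad u_{h4}=u_{hg_3}.$$

Olgu\'in and Tarzia \cite{OT} used linear elements and (\ref{order}) with $r\le2$. They obtained the state error $O(h^{(r-1)/2})$ and the convergence of the optimal controls. In \cite{OT,OT2} they asked whether
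\begin{equation}\label{conv}
0\le u_{h4}\le u_{h3}\quad\text{in }\Omega\qquad\forall g_1,g_2,\mu,
\end{equation}
or at least
\begin{equation}\label{norm}
\|u_{h4}\|_H\le\|u_{h3}\|_H\qquad\forall g_1,g_2,\mu .
\end{equation}
Property (\ref{conv}) implies (\ref{norm}), which makes $J_h-\frac M2\|\cdot\|_H^2$ convex and the solution of $(P_h)$ unique. The continuous version of (\ref{conv}) is true \cite{Mignot,BT}. The discrete one follows from the least element theory of \cite{CV} for linear elements on nonobtuse meshes, whose stiffness matrix is an M-matrix \cite{CR}. This sign pattern is lost for quadratic Lagrange elements \cite{HM}.

Related work concerns error estimates for the obstacle problem, up to the order $3/2-\varepsilon$ in $V$ \cite{Falk,BHR,Wang,GG}; error estimates and conditions for optimality in its control \cite{MT,ADH,CW}; and order properties of projections onto cones \cite{IN}. Order barriers are known for monotone difference schemes \cite{Godunov} (see \cite{Singh} for obstacle problems), for positive linear operators \cite{NW}, and for splines with nonnegative coefficients \cite{dBD}. These barriers do not apply to a general set $K_h$. Indeed, nonnegative piecewise polynomials approximate nonnegative functions to high order \cite{dBD,KS}. We know of no earlier bound on the order that follows from the convexity of $J_h$.

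Our aim is to find how far the exponent $r$ of \cite{OT} can be raised without losing convexity.

In Section 2 we take $\Omega=(0,1)^n$ and $\Gamma_1=\partial\Omega$, and we construct a conforming scheme which satisfies (\ref{conv}) and has every order $r<5/2$. Its state error in $V$ is $O(h^{r-1})$ when $2<r<5/2$, $u_g\in H^r$ and $g\in H^{r-2}$.

In Section 3 we prove the barrier, for arbitrary $\Omega,\Gamma_1,b,q,M$ and small $h$. A conforming scheme violates (\ref{conv}) if $r\ge5/2$, and its cost is not convex if $r>5/2$. Hence, on the cube with Dirichlet conditions, \emph{a scheme of order $r$ satisfying (\ref{conv}) exists if and only if $r<5/2$}. We also treat higher order Lagrange elements with constraints at quadrature points or on mean values.

\section{Discretization of the problem (S) with order $r<5/2$}

In this section $\Omega=(0,1)^n$, $\Gamma_1=\partial\Omega$, and $1/h\ge3$ is an integer. We denote by $\mathbb P_2$ the polynomials of total degree at most $2$, and by $\mathbb Q_2$ those of degree at most $2$ in each variable.

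Let $T_j$, $j\in\mathbb Z^n$, be the cells of the grid $h\mathbb Z^n$. Let $B_j$ be the tensor product quadratic B-spline centered at $T_j$, with $\sum B_j=1$. For $T_j\subset\overline\Omega$ we define $\tilde B_j\in V_0$ by modifying the factors of $B_j$: from a factor centered at the first or last interval of $(0,1)$ we subtract its mirror image in $0$ or $1$. Thus $\sum c_j\tilde B_j=\sum_{\mathbb Z^n}c_jB_j$ in $\Omega$, if $(c_j)$ is extended by odd reflections.

We correct the signs in the stiffness matrix of these splines by adding bubbles. For a linear map $\mathcal E$ defined on the polynomials $\mathbb Q_2$ of the unit cube, $\mathcal E_h$ denotes its application in each cell after scaling.

\begin{lemma}\label{basis}
There is a linear map $\mathcal E$, depending only on $n$ and equal to the identity on $\mathbb P_2$, such that the functions $\varphi_j=\mathcal E_h\tilde B_j$ have these properties:
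\begin{enumerate}
\item[a)] they are linearly independent piecewise polynomials in $V_0$, with the same supports as the $\tilde B_j$;
\item[b)] $\varphi_j\ge0$, and $\varphi_*=1-\sum\varphi_j$ is nonnegative and vanishes on the cells that do not touch $\partial\Omega$;
\item[c)] $a(\varphi_i,\varphi_j)\le0$ for $i\ne j$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $(0,1)$ the pieces of the B-splines are $p_0=\frac12(1-s)^2$, $p_1=\frac12+s-s^2$ and $p_2=\frac12s^2$. Their Gram matrices for the two forms
$$\langle p,\tilde p\rangle_\pm=\int_0^1\Big(p\tilde p\pm\frac14p'\tilde p'+\frac1{30}p''\tilde p''\Big)ds$$
are, respectively,
$$\frac16\begin{pmatrix}1&0&0\\0&4&0\\0&0&1\end{pmatrix}\qquad\text{and}\qquad\frac1{12}\begin{pmatrix}0&1&1\\1&6&1\\1&1&0\end{pmatrix}.$$
On an interval of the grid, the nonzero factors of the $\tilde B_j$ form one of the families $\{p_0,p_1,p_2\}$, $\{p_1-p_0,p_2\}$, $\{p_0,p_1-p_2\}$. Each family is orthogonal for $\langle\cdot,\cdot\rangle_+$, and its Gram matrix for $\langle\cdot,\cdot\rangle_-$ has nonnegative entries. Use the same notation for the $n$-th tensor powers of the forms. If $P$ and $\tilde P$ are the pieces of two different $\tilde B_j$ on one cell, then
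\begin{equation}\label{sign}
\langle P,\tilde P\rangle_+-\langle P,\tilde P\rangle_-\le0 .
\end{equation}
For $\gamma\in\{0,1,2\}^n$ let $n_1$ and $n_2$ count the entries equal to $1$ and to $2$. Expanding the tensor powers we find, on $\mathbb Q_2$,
$$2\langle P,\tilde P\rangle_+-2\langle P,\tilde P\rangle_-=\sum_{\gamma:\ n_1\text{ odd}}\frac{4^{1-n_1}}{30^{n_2}}\int\partial^\gamma P\,\partial^\gamma\tilde P=\int\nabla P\cdot\nabla\tilde P+\sum_il_i(P)l_i(\tilde P).$$
The last sum represents the terms with $|\gamma|\ge3$. They form a positive semidefinite form which vanishes on $\mathbb P_2$, so the finitely many linear functionals $l_i$ vanish on $\mathbb P_2$.

Choose disjoint closed cubes in $(0,1)^n$, one for each $i$, and a compactly supported piecewise polynomial $\zeta\ne0$ of class $C^4$. Divide the $i$-th cube into $N^n$ equal cubes and place a scaled copy of $\partial_1^3\zeta$ in each. Let $\zeta_i$ be the resulting function, normalized by $\int|\nabla\zeta_i|^2=1$. Then $\|\zeta_i\|_\infty=O(1/N)$, and $\zeta_i$ is $L^2$-orthogonal to $\mathbb Q_2$. Define
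$$\mathcal EP=P+\sum_il_i(P)\zeta_i .$$
This map is injective and does not change $P$ near the boundary of the cell, which gives a). Since $\int\nabla\zeta_i\cdot\nabla P=-\int\zeta_i\Delta P=0$, we have
$$\int\nabla\mathcal EP\cdot\nabla\mathcal E\tilde P=2\langle P,\tilde P\rangle_+-2\langle P,\tilde P\rangle_-,$$
and (\ref{sign}) gives c). The pieces of the $\tilde B_j$ and of $1-\sum\tilde B_j$ belong to a finite list of polynomials, each of which is zero or positive on $(0,1)^n$. So b) holds for a large fixed $N$.
\end{proof}

Our scheme is
\begin{equation}\label{scheme}
K_h=\Big\{b\varphi_*+\sum c_j\varphi_j:\ c_j\ge0\Big\}\subset K .
\end{equation}
In the maximum norm, nonnegative spline coefficients limit the order to $2$ \cite{dBD}. The next inequality gains almost half an order in $L^2$. Below, $|\cdot|_{r,\omega}$ is the seminorm of $H^r(\omega)$, and we use the Bramble--Hilbert lemma for fractional exponents \cite{DS}.

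\begin{lemma}\label{hardy}
Let $2<r<5/2$. For all $\delta>0$ and all nonnegative $v\in H^r(0,1)$,
$$X(\delta):=\|(\delta^2v''-v)^+\|_{L^2(0,1)}\le C\delta^r\|v\|_{H^r(0,1)} .$$
\end{lemma}

\begin{proof}
Let $L\ge2$ and $\ell=L\delta$. Let $I$ be a closed interval of length $\ell$, and $I^*$ the concentric one of length $3\ell$. We claim that every quadratic polynomial $P$ with $P\ge0$ on $I^*$ satisfies
\begin{equation}\label{quad}
\|(\delta^2P''-P)^+\|_{L^2(I)}\le 7L^{-5/2}\|(\ell^2P''-P)^+\|_{L^2(I^*)} .
\end{equation}
If the left side is not zero, then $p=P''>0$ and $P(s_0)<p\delta^2$ for some $s_0\in I$. The vertex of $P$ lies in $I^*$, since otherwise a step of length $\ell$ from $s_0$ towards it would lower $P$ by at least $p\ell^2/2$ and make it negative. The square of the left norm is therefore at most $2\sqrt2\,p^2\delta^5$. On an interval of length $\ell$ in $I^*$ ending at the vertex, $\ell^2p-P\ge p\ell^2/4$. This proves (\ref{quad}).

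Suppose that $\ell\le1/10$, and take the intervals $I=[i\ell,(i+1)\ell]$ with $I^*\subset[0,1]$. For each one there is a quadratic $P$ with
$$\ell^{1/2}\|v-P\|_{L^\infty(I^*)}+\ell^2\|v''-P''\|_{L^2(I^*)}\le C\ell^r|v|_{r,I^*},$$
and after adding a constant we may assume $P\ge0$ on $I^*$. The part of $(0,1)$ that is not covered has measure at most $3\ell$. On it the $L^2$ norm of $v''$ is at most $C\ell^{r-2}\|v\|_{H^r}$, by H\"older's inequality and the embedding $H^{r-2}\subset L^{2/(5-2r)}$. Summing (\ref{quad}) in squares we obtain
$$X(\delta)\le 7\sqrt3\,L^{-5/2}X(L\delta)+C(L\delta)^r\|v\|_{H^r} .$$
Fix $L$ with $7\sqrt3L^{r-5/2}\le\frac12$. Then $Y(\delta)=\delta^{-r}X(\delta)$ satisfies $Y(\delta)\le\frac12Y(L\delta)+C\|v\|_{H^r}$ for $\delta\le1/(10L)$. For larger $\delta$ we have $Y(\delta)\le\delta^{2-r}\|v''\|_{L^2}\le C\|v\|_{H^r}$. Iteration ends the proof.
\end{proof}

\begin{theorem}\label{positive}
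For $\Omega=(0,1)^n$ and $\Gamma_1=\partial\Omega$, the conforming scheme (\ref{scheme}), of dimension $h^{-n}$, has the following properties:
\begin{enumerate}
\item[a)] it satisfies (\ref{conv}) for every $h$, so that $(P_h)$ has a unique solution;
\item[b)] it has order $r$ for every $r\in(1,5/2)$;
\item[c)] if $2<r<5/2$, $g\in H^{r-2}(\Omega)$ and $u_g\in H^r(\Omega)$, then
$$\|u_{hg}-u_g\|_V\le Ch^{r-1}\big(\|u_g\|_r+\|g\|_{r-2}\big).$$
\end{enumerate}
\end{theorem}

\begin{proof}
a) This is the least element argument. Let $A$ be the stiffness matrix. The coefficients $c(g)$ of $u_{hg}$ satisfy $c\ge0$, $Ac\ge f(g)$ and $c\cdot(Ac-f(g))=0$, with $f$ affine in $g$. Put $d=c(g_3)-\mu c(g_1)-(1-\mu)c(g_2)$. If $d_j>0$, then $c_j(g_3)>0$, and so $(Ad)_j\le0$. By Lemma \ref{basis} c), $d^+\cdot Ad^+\le d^+\cdot Ad^-\le0$. Thus $d\le0$, and Lemma \ref{basis} b) gives (\ref{conv}).

b) Let $v\in K\cap H^r(\Omega)$ with $2<r<5/2$. Define
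$$c_j=h^{-n}\int_{T_j}\Big(v-\frac{h^2}6\Delta v\Big)dx,\qquad \Pi_h^0v=b+\sum(c_j-b)\varphi_j,\qquad\Pi_hv=b\varphi_*+\sum c_j^+\varphi_j .$$
The extension $\tilde v$ of $v-b$ by odd reflections is in $H^2_{loc}$. Its second derivatives are in $H^{r-2}_{loc}$, because $r-2<1/2$. We have $\Pi_h^0v-b=\mathcal E_h\sum_{\mathbb Z^n}c_j(\tilde v)B_j$. This local operator reproduces $\mathbb P_2$: in one variable, with cell centers $x_j$, the function $x^2$ has the coefficients $x_j^2-h^2/4$, and $\sum x_j^2B_j=x^2+h^2/4$. By the Bramble--Hilbert lemma, $\Pi_h^0v$ satisfies the estimate (\ref{order}). For the difference $z=\Pi_hv-\Pi_h^0v=\sum c_j^-\varphi_j$ we have
$$\|z\|_H+h\|z\|_V\le C\Big(h^n\sum(c_j^-)^2\Big)^{1/2}\le C\sum_{i=1}^n\Big\|\Big(\frac{nh^2}6\partial_i^2v-v\Big)^+\Big\|_H\le Ch^r\|v\|_r,$$
by Lemma \ref{hardy} on almost every line parallel to an axis. For $1<r\le2$ we take the cell averages of $v$ as coefficients. They are nonnegative, and $\mathbb P_1$ is reproduced.

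c) Put $u=u_g$ and $\lambda=-\Delta u-g\in H^{r-2}$. Then $\lambda\ge0$ and $\lambda u=0$. The energy of $v\in K$ exceeds that of $u$ by $\frac12|v-u|_a^2+(\lambda,v)_H$. Hence, as in \cite{Falk},
$$|u_{hg}-u|_a^2\le|\Pi_hu-u|_a^2+2(\lambda,\Pi_hu)_H .$$
For the last term we distinguish two cases, following an idea of \cite{DH}. Let $T$ be a cell, $\omega$ the union of the cells of $\overline\Omega$ that touch it, $\omega_+=\omega\cap\{u>0\}$, and $\bar\lambda$ the mean of $\lambda$ on $\omega$. Since $\lambda=0$ on $\omega_+$,
\begin{equation}\label{mean}
\bar\lambda\,|\omega_+|^{1/2}\le\|\lambda-\bar\lambda\|_{L^2(\omega)}\le Ch^{r-2}|\lambda|_{r-2,\omega}.
\end{equation}
If $|\omega_+|\ge|\omega|/2$, this yields
$$\int_T\lambda\,\Pi_hu=\int_T\lambda(\Pi_hu-u)\le Ch^{r-2}|\lambda|_{r-2,\omega}\|\Pi_hu-u\|_{L^2(T)} .$$
Otherwise $u$ vanishes on half of $\omega$. The norm of a quadratic polynomial on $\omega$ is controlled by its norm on any such subset. So $S=u+h|\nabla u|+h^2|D^2u|$ satisfies $\|S\|_{L^2(\omega)}\le Ch^r|u|_{r,\omega}$, and $S=0$ almost everywhere outside $\omega_+$. On $T$ we have $\Pi_hu\le Ch^{-n}\int_\omega S$; in a boundary cell the term $b\varphi_*$ is bounded by the $L^1$ trace inequality. With (\ref{mean}) we get
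$$\int_T\lambda\,\Pi_hu\le C\bar\lambda\,|\omega_+|^{1/2}h^r|u|_{r,\omega}\le Ch^{2r-2}|\lambda|_{r-2,\omega}|u|_{r,\omega}.$$
Summation over $T$ and part b) give c).
\end{proof}

\section{Discretization of the optimal control problem with order $r\ge5/2$}

We return to general data. The plan is to attach a discrete energy error to each thin spherical contact layer. Convexity makes this error almost subadditive when two adjacent layers are joined. High accuracy, on the other hand, makes it superadditive for layers much thinner than $h$.

We first remove $b$ and $q$ by scaling. Fix $v_h^0\in K_h$. The sets $\tau^{-1}(K_h-v_h^0)$ decrease, as $\tau\to\infty$, to a closed convex cone $Z_h\subset V_0$ of dimension at most $c_0h^{-n}$. Its elements are nonnegative if the scheme is conforming. Let $z_{hg}$ be the minimizer on $Z_h$ of
$$\mathcal F_g(v)=\tfrac12|v|_a^2-(g,v)_H .$$
We also fix a ball $\mathcal B=B(x_0,4\rho)$ with closure in $\Omega$.

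\begin{lemma}\label{cone}
a) If the scheme has order $r$, then for each nonnegative $v\in C_c^\infty(\mathcal B)$ there is $v_h\in Z_h$ with
\begin{equation}\label{local}
\|v-v_h\|_H+h\|v-v_h\|_V\le Ch^r\|v\|_r .
\end{equation}

b) If $u_{h4}\le u_{h3}$ always holds, then $g\mapsto z_{hg}$ is pointwise convex. If $J_h$ is convex, then so is $j_h(g)=\frac12\|z_{hg}\|_H^2+\frac M2\|g\|_H^2$.
\end{lemma}

\begin{proof}
a) Take an accumulation point of $\tau^{-1}(\Pi_h(b+\tau v)-v_h^0)$ as $\tau\to\infty$.

b) The function $\tau^{-1}(u_{h,\tau g}-v_h^0)$ minimizes $\mathcal F_g(v)+\tau^{-1}[a(v_h^0,v)+(q,v)_Q]$ on $\tau^{-1}(K_h-v_h^0)$. It is bounded, by comparison with $v=0$. Its accumulation points lie in $Z_h$ and minimize $\mathcal F_g$ there. Hence $\tau^{-1}u_{h,\tau g}\to z_{hg}$ and $\tau^{-2}J_h(\tau g)\to j_h(g)$, and convexity passes to the limit.
\end{proof}

Let $\phi\in C_c^\infty(B(0,\rho/2))$ be radial and nonnegative with $\int\phi=1$. Take its Newtonian potential, normalized to vanish on $\Sigma=\{|x|=\rho\}$. Multiply it by a smooth nonnegative radial cutoff, equal to $1$ on $B(0,2\rho)$ and supported in $B(0,3\rho)$. The resulting function $w$ is positive inside $\Sigma$ and nonpositive outside, and
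$$-\Delta w=\phi-\psi,\qquad\operatorname{supp}\psi\subset\{|x|\ge2\rho\}.$$
In the shell $\mathcal A=\{\rho/2<|x|<2\rho\}$, $w$ is harmonic and radially decreasing with unit flux. In particular $\int_{\mathcal A}F(w)|\nabla w|^2dx=\int_{w(\mathcal A)}F(s)\,ds$.

\begin{lemma}\label{width}
There is $c>0$ such that, for every subspace $W\subset V$ of dimension at most $N$, $N\ge1$, some $y\in B(x_0,\rho)$ satisfies
$$\inf_{v\in W}|w^+(\cdot-y)-v|_a^2\ge cN^{-1/n}.$$
\end{lemma}

\begin{proof}
We average over translations, as in \cite{Ism}. Regard a cube containing $\overline\Omega$ as a torus $\mathbb T$, and extend gradients by zero. Write $f=\nabla w^+=\sum_{\xi\ne0}f_\xi e_\xi$, where $e_\xi$ is the field $\xi e^{i\xi\cdot x}$ normalized in $L^2(\mathbb T)$. We have $-\Delta w^+=\phi-\sigma$, with $\sigma$ the normalized surface measure of $\Sigma$. The classical bound $|\hat\sigma(\xi)|\le C|\xi|^{-(n-1)/2}$ \cite[Ch. VIII]{Stein} gives $|f_\xi|^2\le C|\xi|^{-n-1}$. Since $f$ jumps across $\Sigma$, for small vectors $s$ and large $A$ we have
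$$c|s|\le\|f(\cdot+s)-f\|_{L^2}^2\le C|s|^2A+4\sum_{|\xi|>A}|f_\xi|^2 .$$
Taking for $|s|$ a small multiple of $1/A$, we see that the last sum is at least $c/A$.

Cover $\mathbb T$ by a fixed number of translates of $B(x_0,\rho)$. Let $X$ be the complex span of the corresponding translates of $\nabla W$, and $P$ the orthogonal projection onto $X$. Then $\sum\|Pe_\xi\|^2\le\dim X\le CN$. The mean of $\operatorname{dist}(f(\cdot-y),X)^2$ over $y\in\mathbb T$ equals
$$\sum|f_\xi|^2\big(1-\|Pe_\xi\|^2\big)\ge cA^{-1}-CNA^{-n-1}.$$
This is at least $cN^{-1/n}$ when $A$ is a large multiple of $N^{1/n}$. We pick a point $y$ where the mean is attained and translate it back to $B(x_0,\rho)$.
\end{proof}

For each $h$ we move the origin to the point $y$ given by $W=\operatorname{span}Z_h$. From now on we assume (\ref{local}) with $r\ge5/2$; no other use is made of (\ref{order}).

The construction has three parameters: $\varepsilon\in(0,1]$, $R\ge1$ and $\Lambda\ge0$, where $\Lambda=0$ if $r=5/2$. Write $[f]_s^2=\int_{\mathbb R}|\xi|^{2s}|\hat f|^2d\xi$. Choose an even $\eta\in C_c^\infty(\mathbb R)$, depending only on $\varepsilon$, $R$ and $r$, with
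$$0\le\eta\le1,\qquad\eta=1\text{ on }[-R,R],\qquad[\eta]_{r-2}\le\varepsilon .$$
For $r>5/2$ a dilation suffices. For $r=5/2$ we take the trace on a line of a smooth logarithmic cutoff in the plane, whose Dirichlet integral can be made arbitrarily small. Put $m=\int_0^\infty\eta\ge R$.

The constants $C,c$ below do not depend on these parameters, on $\eta$ or on $h$. The symbols $O$, $o$ and the words ``small $h$'' may depend on the parameters and on $\eta$. Everything is uniform in the origin and in the interval $I$.

For $I=[\alpha,\beta]\subset[-Rh,Rh]$, possibly a single point, let
$$f_\beta(s)=\int_\beta^\infty(s-\tau)^+\eta(\tau/h)\,d\tau .$$
This function vanishes for $s\le\beta$. To the right of the support of $\eta(\cdot/h)$ it equals $(mh-\beta)s$ plus a constant of size $O(h^2)$. Fix a radial $\chi\in C_c^\infty(\mathcal A)$ with $0\le\chi\le1$ and $\chi=1$ near $\Sigma$, and define
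\begin{align*}
U_\beta^{\rm in}&=\Lambda\phi+\chi f_\beta(w)+(1-\chi)(mh-\beta)w^+,\\
U_\alpha^{\rm out}&=\chi f_{-\alpha}(-w)+(1-\chi)(mh+\alpha)w^-,\\
U_I&=U_\beta^{\rm in}+U_\alpha^{\rm out},\qquad\qquad\lambda_I=\chi\,1_I(w)|\nabla w|^2,\\
g_I&=-\Lambda\Delta\phi-\chi\,\eta(w/h)|\nabla w|^2+(mh-\beta)\phi+(mh+\alpha)\psi .
\end{align*}
The control $g_I$ is affine in $(\alpha,\beta)$. For small $h$ we have $U_I\ge0$, $\lambda_IU_I=0$ and $-\Delta U_I=g_I+\lambda_I+O(h^2)$ in $L^\infty$. The remainder comes from the constants in $f_\beta$ and $f_{-\alpha}$, multiplied by $\Delta\chi$. Therefore, for $v\in V_0$,
\begin{equation}\label{energy}
\mathcal F_{g_I}(v)=\mathcal F_{g_I}(U_I)+d_I(v)+O(h^2)|v-U_I|_a,\qquad d_I(v):=\tfrac12|v-U_I|_a^2+(\lambda_I,v)_H .
\end{equation}
The energy error of the layer is
$$e(I)=e[\alpha,\beta]=\min_{v\in Z_h}d_I(v).$$

\begin{lemma}\label{upper}
Let $\ell=|I|/h$ and $\gamma=\varepsilon+\min(\ell,\ell^{1/4})$. For small $h$ there is $v_I\in Z_h$ such that:
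\begin{enumerate}
\item[a)] $|v_I-U_I|_a\le C\gamma h^{3/2}$;
\item[b)] $(\lambda_{I'},|v_I-U_I|)_H\le C\gamma|I'|h^2$ for every interval $I'\subset[-Rh,Rh]$;
\item[c)] $e(I)\le d_I(v_I)\le CR^{3/4}h^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\kappa_h=h^{-1}\kappa(\cdot/h)$, with $\kappa\ge0$ an even mollifier supported in $[-1,1]$. The function $\Theta=s^+*\kappa_h-s^+$ is nonnegative, $1$-Lipschitz and supported in $[-h,h]$, and $\Theta''=\kappa_h-\delta_0$. Put
$$G=1_I*\Theta,\qquad\tilde U=U_I+\chi\,\big(\max G-G(w)\big).$$
We have $0\le G\le C\min(1,\ell)h^2$. The derivative $G'=\Theta(\cdot-\alpha)-\Theta(\cdot-\beta)$ is bounded by $\min(1,\ell)h$ and is supported within distance $h$ of the end points of $I$. On the rest of $I$, $G=\max G$. Hence
\begin{equation}\label{smooth}
0\le\tilde U-U_I\le C\gamma h^2,\qquad|\tilde U-U_I|_a\le C\gamma h^{3/2},\qquad(\lambda_I,\tilde U)_H\le Ch^3 .
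\end{equation}

The function $\tilde U$ is the sum of $\Lambda\phi$, of $O(h)$ multiples of the smooth functions $(1-\chi)w^\pm$, and of $\chi F(w)$, where $F=O(h)$ on $w(\mathcal A)$ and
$$F''=\eta(\cdot/h)-1_I*\kappa_h .$$
So $0\le\tilde U\in C_c^\infty(\mathcal B)$. Scaling and the bound $|\widehat{1_I}(\xi)|\le C\min(|I|,|I|^{1/4}|\xi|^{-3/4})$ give $[F'']_{r-2}\le C\gamma h^{5/2-r}$, while $\|F''\|_{L^2}=o(1)$. The map $F\mapsto\chi F(w)$ is bounded from $H^r(w(\mathcal A))$ to $H^r(\Omega)$, by the chain rule and interpolation. Thus, for small $h$,
$$\|\tilde U\|_r\le C\gamma h^{5/2-r}+C\Lambda+o(1)\le C\gamma h^{5/2-r}.$$
By (\ref{local}) there is $v_I\in Z_h$ with $\|v_I-\tilde U\|_H+h\|v_I-\tilde U\|_V\le C\gamma h^{5/2}$. With (\ref{smooth}), this proves a).

On each sphere $\{|x|=\text{const}\}$ of $\mathcal A$, the trace inequality $\|v\|^2_{L^2}\le C\|v\|_H\|v\|_V$ bounds the norm of $v_I-\tilde U$ by $C\gamma h^2$. Integration in the radius gives b).

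Finally, $\gamma\le CR^{1/4}$ and $\|\lambda_I\|_H\le C(Rh)^{1/2}$. So $(\lambda_I,v_I)_H\le Ch^3+CR^{3/4}h^3$, and c) follows.
\end{proof}

\begin{lemma}\label{criterion}
Suppose that there are $\varepsilon\in(0,1]$, $R_0\ge1$ and $c_*>0$ with the following property. For all large $R$, all permitted $\Lambda$ and all small $h$,
\begin{equation}\label{lower}
d_I(v)\ge\tfrac14|v-U_I|_a^2-Ch^3\qquad\text{for all }I\text{ and all }v\in Z_h,
\end{equation}
and there are points $\alpha<s<\beta$ in $[-R_0h,R_0h]$ with
\begin{equation}\label{super}
e[\alpha,\beta]-e[\alpha,s]-e[s,\beta]\ge c_*h^3 .
\end{equation}
Then, for all small $h$, the inequality $u_{h4}\le u_{h3}$ fails for some $g_1,g_2,\mu$. If $r>5/2$, then also $J_h$ is not convex for $h<h_0(M)$.
\end{lemma}

\begin{proof}
Write $z_I=z_{hg_I}$ and $E(I)=\mathcal F_{g_I}(z_I)$. By (\ref{energy}), (\ref{lower}) and Lemma \ref{upper}, both $z_I$ and the minimizer of $d_I$ are at distance $O(h^{3/2})$ from $U_I$ in $V$. Therefore
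$$E(I)=\mathcal F_{g_I}(U_I)+e(I)+o(h^3),\qquad|e(I)|\le CR^{3/4}h^3 .$$
The functions $U^{\rm in}$ and $U^{\rm out}$ are supported on opposite sides of the layer, and $\psi U^{\rm in}=\phi U^{\rm out}=0$. So $\mathcal F_{g_I}(U_I)$ is a function of the left end point of $I$ plus a function of the right one. The derivative of $E$ with respect to the right end point is $(\phi,z_I)_H$. It follows that, for $-Rh\le\alpha'\le s$,
$$D(\alpha'):=\int_s^\beta(\phi,z_{[\alpha',\beta']})_H\,d\beta'=D_0+e[\alpha',\beta]-e[\alpha',s]+o(h^3),$$
where $D_0$ does not depend on $\alpha'$.

Write $\alpha=\mu(-Rh)+(1-\mu)s$, so that $0<\mu\le2R_0/(R-R_0)$. Since $e[s,s]\ge0$, (\ref{super}) gives
\begin{align*}
D(\alpha)-\mu D(-Rh)-(1-\mu)D(s)&=D(\alpha)-D(s)+\mu\big(D(s)-D(-Rh)\big)\\
&\ge\big(c_*-C\mu R^{3/4}-o(1)\big)h^3 .
\end{align*}
We fix $R$, independently of $\Lambda$, so large that this exceeds $c_*h^3/2$ for small $h$. This also fixes $\eta$ and $m$. Then for some $\beta'\in[s,\beta]$ the controls
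$$g_1=g_{[-Rh,\beta']},\qquad g_2=g_{[s,\beta']},\qquad g_3=\mu g_1+(1-\mu)g_2=g_{[\alpha,\beta']}$$
satisfy
\begin{equation}\label{defect}
\big(\phi,\,z_{hg_3}-\mu z_{hg_1}-(1-\mu)z_{hg_2}\big)_H\ge\frac{c_*h^2}{4R_0}.
\end{equation}
As $\phi\ge0$, the first assertion follows from Lemma \ref{cone} b).

If $r>5/2$, then $\Lambda$ is still free. For small $h$ we have $\|z_{hg_i}-\Lambda\phi\|_H\le Cmh$ and $\|g_1-g_2\|_H\le CRh$. We expand $\|z_{hg_i}\|_H^2$ around $\Lambda\phi$ and use (\ref{defect}):
$$j_h(g_3)-\mu j_h(g_1)-(1-\mu)j_h(g_2)\ge\Big(\frac{\Lambda c_*}{4R_0}-Cm^2-CMR^2\Big)h^2 .$$
This is positive for a large fixed $\Lambda$, and Lemma \ref{cone} b) applies again.
\end{proof}

\begin{theorem}\label{barrier}
Let $\Omega,\Gamma_1,b,q$ be arbitrary, and let $(K_h)$ be a conforming scheme of order $r$.
\begin{enumerate}
\item[a)] If $r\ge5/2$, then (\ref{conv}) is false for all small $h$.
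\item[b)] If $r>5/2$, then for each $M>0$ the cost $J_h$ is not convex for $h<h_0(M)$. In particular, (\ref{norm}) is false for all small $h$.
\end{enumerate}
\end{theorem}

\begin{proof}
The elements of $Z_h$ are nonnegative, so (\ref{lower}) holds. To prove (\ref{super}), take $\theta\in(0,1)$, $t=\theta h$ and $\varepsilon=\theta^2$. For $|\beta|\le t$, the function $f_\beta(s)-f_0(s)+\beta s^+$ is bounded by $t^2$. Its derivative is bounded by $t$ and vanishes for $|s|>t$. Hence
\begin{equation}\label{affine}
|U_{[\alpha,\beta]}-U_{[0,0]}+\beta w^+-\alpha w^-|_a\le Ct^{3/2}\qquad\text{for }[\alpha,\beta]\subset[-t,t].
\end{equation}
Let $I=[-t,t]$, $I_-=[-t,0]$ and $I_+=[0,t]$. Let $v_\pm$ be the functions of Lemma \ref{upper} for the one-point intervals $\{\pm t\}$. Since $U_{\{\pm t\}}\le2t^2$ on the support of $\lambda_I$, we have
$$|v_\pm-U_{\{\pm t\}}|_a\le Ct^{3/2},\qquad(\lambda_I,v_\pm)_H\le Ct^3 .$$

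Let $z$ minimize $d_I$ on $Z_h$, and put $X=|z-U_I|_a$. The end points of $I_\pm$ are the averages of those of $I$ and of $\{\pm t\}$. By (\ref{affine}),
$$\big|\tfrac12(z+v_\pm)-U_{I_\pm}\big|_a\le\tfrac12X+Ct^{3/2}.$$
We use $\frac12(z+v_\pm)\in Z_h$ as competitors for $I_\pm$. Since $\lambda_{I_-}+\lambda_{I_+}=\lambda_I$ and $(\lambda_I,z)_H\ge0$,
\begin{equation}\label{half}
e(I_-)+e(I_+)\le\big(\tfrac12X+Ct^{3/2}\big)^2+\tfrac12(\lambda_I,z)_H+Ct^3\le\tfrac23e(I)+Ct^3 .
\end{equation}
Again by (\ref{affine}), $|v_--z-2tw^+|_a\le X+Ct^{3/2}$, and $v_--z$ belongs to the span of $Z_h$. Lemma \ref{width} and our choice of the origin give
$$e(I)\ge\tfrac12X^2\ge ct^2h-Ct^3 .$$
Together with (\ref{half}) this yields $e(I)-e(I_-)-e(I_+)\ge(c\theta^2-C\theta^3)h^3$. For a small fixed $\theta$ we have (\ref{super}) with $R_0=1$, and Lemma \ref{criterion} ends the proof.
\end{proof}

\noindent\textbf{Remark 1}: Property (\ref{conv}) itself forces conformity. Indeed, each $v\in K_h$ is a discrete state: choose $g$ with $(g,z)_H=a(v,z)+(q,z)_Q$ for all $z$ in the span of $K_h-K_h$. So part a) holds for every scheme. With Theorem \ref{positive}, this proves the equivalence stated in the Introduction.

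\medskip
We finish with Lagrange elements, for which the constraint is often imposed only at finitely many points or in the mean.

\begin{theorem}\label{lagrange}
Let $\Omega$ be polyhedral and let $\tau_h$ be regular, quasi-uniform simplicial triangulations. Let $V_{h0}^k$ consist of the continuous piecewise polynomials of degree at most $k$ in $V_0$, where $k\ge2$ and $k+1>n/2$. Take one of the following sets:
\begin{enumerate}
\item[a)] $K_h=\{v\in b+V_{h0}^k: v\ge0\}$;
\item[b)] $K_h=\{v\in b+V_{h0}^k:\int v\,d\nu\ge0\ \ \forall\nu\in\mathcal N_T,\ \forall T\in\tau_h\}$. Here $\mathcal N_T$ is a set of probability measures on the closed simplex $T$, whose number is bounded independently of $T$ and $h$, and the constraints of $T$ imply $\int_Tv\,dx\ge0$.
\end{enumerate}
Then $u_{h4}\le u_{h3}$ fails for some $g_1,g_2,\mu$ when $h$ is small, and $J_h$ is not convex for $h<h_0(M)$.
\end{theorem}

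\begin{proof}
Let $0\le v\in C_c^\infty(\mathcal B)$. Its Lagrange interpolation error on $T$ is at most $Ch^{k+1-n/2}|v|_{k+1,T}$. Add to the interpolant the piecewise linear function whose value at each vertex is the largest error on the adjacent simplices. The sum $v_h$ vanishes near $\partial\Omega$ for small $h$. It satisfies $v_h\ge v$ and (\ref{local}) with $r=k+1$. Case a) now follows from the proof of Theorem \ref{barrier}. In case b) we may assume that $v_I\ge U_I$ in Lemma \ref{upper}, and we check the hypotheses of Lemma \ref{criterion}.

Let $\bar\lambda$ be the elementwise mean of $\lambda_I$, so that $(\bar\lambda,v)_H\ge0$ on $Z_h$. The simplices that meet the two spheres bounding the layer have total volume at most $Ch$, and $U_I\le Ch^2$ on them. On the others, $\bar\lambda U_I=0$ and $|\lambda_I-\bar\lambda|\le Ch$. By Poincar\'e's inequality on each simplex,
$$(\lambda_I,v)_H\ge(\lambda_I-\bar\lambda,v-U_I)_H-(\bar\lambda,U_I)_H\ge-Ch^{3/2}|v-U_I|_a-Ch^3 .$$
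This gives (\ref{lower}). In particular $e(I)\ge-Ch^3$, whatever the length of $I$.

Next we show that short intervals have negative error on average. Take $A\ge1$, $0<\theta\le1/A$ and an integer $N\ge1/\theta$; the constants $C$ will not depend on them. Put $t=\theta h$, $\varepsilon=\theta$ and $R_0=2N\theta$, and let $R$ be large compared with $R_0+A$. Divide $[0,R_0h]$ into intervals $I_1,\dots,I_N$ of length $2t$ with centers $s_i$. For small $h$, the function $\zeta_i=\chi\,(Ah-|w-s_i|)^+$ satisfies
$$|\zeta_i|_a^2=2Ah,\qquad(\lambda_{I_i},\zeta_i)_H=2Ath-t^2 .$$
Its piecewise linear interpolant differs from it by at most $Ch$ in $L^\infty$ and $Ch^{1/2}$ in $|\cdot|_a$.

Call $T$ \emph{bad for $i$} if it meets the support of $\zeta_i$ and $\int U_{I_i}d\nu<Ath$ for some $\nu\in\mathcal N_T$. Let $\delta_ih^{1-n}$ be the number of such simplices. Let $\hat\zeta_i$ be the interpolant with its values at their vertices replaced by zero. Then $0\le\hat\zeta_i\le Ah$, so that $v_{I_i}-t\hat\zeta_i\in Z_h$. Moreover,
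$$|\hat\zeta_i-\zeta_i|_a^2\le Ch(1+A^2\delta_i),\qquad(\lambda_{I_i},|\hat\zeta_i-\zeta_i|)_H\le Cth(1+A\delta_i).$$
With this competitor and Lemma \ref{upper}, where now $\gamma\le3\theta$, we obtain
\begin{align}
e(I_i)&\le\tfrac34t^2|\zeta_i|_a^2-t(\lambda_{I_i},\zeta_i)_H+Ct^2h(1+A^2\delta_i)\nonumber\\
&\le t^2h\big(-\tfrac12A+C+CA^2\delta_i\big).\label{short}
\end{align}

On a bad simplex, $U_{I_i}=\frac12\operatorname{dist}(w,I_i)^2$. By Jensen's inequality, a measure $\nu$ that makes it bad satisfies $|\int w\,d\nu-s_i|\le3\sqrt{A\theta}\,h$. A given $\nu$ can do so for at most $4\sqrt{A/\theta}$ indices. All such measures lie in a layer of thickness $CR_0h$, so there are at most $CR_0h^{1-n}$ of them. Thus $\sum\delta_i\le CN\sqrt{A\theta}$.

We fix $A$ large and then $\theta$ small, so that (\ref{short}) gives $\sum e(I_i)\le-N\theta^2h^3$. Since $e[0,R_0h]\ge-Ch^3$, we can fix $N$ with
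$$h^3\le e[0,R_0h]-\sum_{i=1}^Ne(I_i)=\sum_{i=2}^N\big(e[0,2it]-e[0,2(i-1)t]-e(I_i)\big).$$
One term of the last sum is at least $h^3/N$, which is (\ref{super}).
\end{proof}

\noindent\textbf{Remark 2}: Case b) includes quadratic triangles with constraints at the midpoints of the sides \cite{BHR,Wang}, constraints on the mean values, and constraints at the nodes of a fixed quadrature rule with positive weights that is exact in degree $k$.

\smallskip
\noindent\textbf{Remark 3}: The condition on $\int_Tv$ cannot simply be dropped. For $n=1$ and constraints at the mesh points only, the discrete state is the state of the linear elements plus bubbles that depend linearly on $g$. Then $u_{h4}\le u_{h3}$ holds for every $k$.

\section{Conclusions}

The exponent $r\le2$ used in \cite{OT} can be raised to any $r<5/2$ while keeping the inequality (\ref{conv}), at least on a cube with Dirichlet conditions. On no domain can it be raised to $5/2$. Above $5/2$, every conforming scheme loses even the convexity of its cost for small $h$, whatever the fixed weight $M$.

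We have not decided whether $J_h$ can be convex for $r=5/2$, nor whether Theorem \ref{positive} extends to general polyhedra with mixed boundary conditions. The controls that violate convexity depend on $h$ and need not be close to the optimum, so our results do not assert that $(P_h)$ has several solutions.

\end{document}
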